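# A Regularized Hessian-Free Method with Global $\mathcal O(n^{-7/2+1/k}e^{-k})$ Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function on $\mathbb R^n$ with Lipschitz continuous Hessian using only values and gradients. Maia, Nascimento, Santos and Silva obtained error $\mathcal O(k^{-2})$ from $k$ finite-difference Newton iterations, that is, from $\mathcal O(nk)$ oracle calls. We show that $\mathcal O(nk)$ calls suffice for error $HR^3n^{-7/2+1/k}e^{-k}$, where $H$ is the smoothness constant and $R$ bounds the initial distance to a solution. This improves on the best known rates of both lazy-Hessian and cutting-plane methods. The exponent $7/2$ and the linear rate are optimal, even among deterministic methods that receive the exact Hessian at every call. The result determines the deterministic oracle complexity of the problem outside a subpolynomial range of accuracies.

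**Keywords:** Hessian-free method, quasi-Newton method, finite differences, oracle complexity

## 1 Introduction

Smooth convex minimization is one of the basic tasks of numerical optimization, and curvature information is the usual means of speeding it up. When second derivatives are unavailable, curvature has to be inferred from gradients. The natural measure of cost is then the number of *oracle calls*, each of which returns $f(x)$ and $\nabla f(x)$ at one point $x\in\mathbb R^n$.

For convex functions with Lipschitz Hessian, cubic regularization [2] and gradient regularization [3] give Newton's method the global rate $\mathcal O(k^{-2})$. Finite-difference Hessians were combined with cubic regularization in [4]. Maia, Nascimento, Santos and Silva [1] combined them with adaptive gradient regularization. Their main result, [1, Theorem 5.2], is the rate $\mathcal O(k^{-2})$ at a cost of at least $n+1$ calls per iteration.

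Acceleration improves the rate to $\mathcal O(k^{-7/2})$ with exact Hessians [5, 6, 7], which is optimal in high dimension [8]. Further savings come from reusing curvature. Building on [9], Mokhtari and Patitucci [10] obtain error $\mathcal O(nN^{-3})$ from $N$ gradients. Lazy Hessian updates [11, 12] led to the bound
$$\mathcal O\big((n+n^{1/7}\varepsilon^{-2/7})\log^{11/3}n\big)$$
of Zhang, Chen, Liu and Zhang [13], when a Hessian is charged as $n$ gradients. They also prove a nearly matching lower bound, but it requires the dimension to exceed the number of calls.

Once the budget exceeds the dimension, cutting-plane methods converge linearly [14, 15]. For an $L$-Lipschitz gradient, the recent paper [16] sharpens their complexity to the optimal order $n\log(1+\sqrt{LR^2/\varepsilon}/n)$. In our setting, preconditioning makes $LR^2$ of order $HR^3$ on the ball of interest. With the problem constants fixed, the guarantees compare as follows.

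| Method | Error after $\mathcal O(nk)$ calls |
|---|---|
| Finite-difference regularized Newton [1] | $k^{-2}$ |
| Optimal second-order methods [6, 7], at $n$ calls per Hessian | $k^{-7/2}$ |
| Quasi-Newton proximal extragradient [10] | $n^{-2}k^{-3}$ |
| Lazy Hessians [13], ignoring logarithms | $n^{-3}k^{-7/2}$ |
| Accelerated cutting planes [16], after preconditioning | $n^{-2}e^{-k}$ |
| **This paper** (Theorem 5.1) | $n^{-7/2+1/k}e^{-k}$ |
| Lower bound (Proposition 5.3) | $n^{-7/2}e^{-\mathcal O(k)}$ |

The paper contributes the following.

- **Global Convergence:** The rate in the table holds for all $n,k\ge1$, with absolute constants. It requires neither bounded sublevel sets nor a Lipschitz gradient.
- **Optimal Complexity:** For each fixed $\delta>0$, accuracy $HR^3n^{-7/2+\delta}$ costs only $\mathcal O(n)$ calls, the price of a bounded number of finite-difference Hessians. For $\delta<1/2$, the best of the earlier bounds is $\mathcal O(n\log n)$. Accuracy $HR^3n^{-7/2-\delta}$ requires $\Omega(n\log n)$ calls.
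- **Descent or Localization:** When a regularized quasi-Newton step fails, one central difference confines the minimizer to a thin wedge. This increases the determinant of the metric by a power of $n$ at bounded cost, and is the main new ingredient.

The results concern oracle complexity. The method uses moments of explicit log-concave densities, whose arithmetic cost we do not bound, and its constants are large. In a subpolynomial range of accuracies around $HR^3n^{-7/2}$, our upper and lower complexity bounds still differ by a factor of up to $\mathcal O(\sqrt{\log n})$.

Several tools are borrowed: estimate sequences [17], contracted objectives [18], damped weights [6], and centers of gravity and determinant potentials [14, 15]. Dilating the metric along a difference of gradients is Shor's idea [19]. Acceleration was combined with localization in [20] and [16]. The lower bound, included to show sharpness, combines the resisting oracles of [14] with local smoothing as in [21, 22].

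Section 2 states the assumptions and introduces the models. Section 3 studies the model updates and the quasi-Newton step. Section 4 presents the algorithm and bounds its number of iterations. Section 5 proves the rate and its optimality.

## 2 Preliminary Results

We consider the problem $\min_{x\in\mathbb R^n}f(x)$ under two assumptions.

**Assumption A:** The function $f$ is convex and twice differentiable, and for some $H>0$ and all $x,y$,
$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|\le H\|y-x\|^2 .$$

**Assumption B:** There is a minimizer $x^*$ with $\|x_0-x^*\|\le R$, where $x_0$ is the starting point.

By Assumption A, the second-order Taylor polynomial of $f$ at $x$ has error at most $\frac H3\|y-x\|^3$ at $y$. We write $f^*=f(x^*)$, $\|u\|_M^2=\langle Mu,u\rangle$ and $[s]_+=\max\{s,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

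One regularized Newton step, with the finite-difference matrix of [1, 4], normalizes the problem. It is the only full Hessian approximation that we form.

**Lemma 2.1.** *With $n+1$ oracle calls one can find a point $\bar x$ and an invertible matrix $S$ such that*
$$\tilde f(\xi)=\frac{n^{3/2}}{64HR^3}\,f(\bar x+S\xi)$$
*satisfies Assumption A with constant $1$ and has a minimizer $\xi^*$ with*
$$\|\xi^*\|\le\sqrt n,\qquad \|\nabla\tilde f(\xi)\|\le\big(\|\xi-\xi^*\|+\sqrt n\big)^2\quad\text{for all }\xi. \tag{1}$$

*Proof.* Let $h=R/\sqrt n$. Let $B$ be the symmetric part of the matrix with columns $(\nabla f(x_0+he_i)-\nabla f(x_0))/h$. Each column has error at most $Hh$, so $\|B-\nabla^2f(x_0)\|\le HR$. Thus $G=B+2HR\,I$ satisfies
$$G\succeq\nabla^2f(x_0)+HR\,I,\qquad \|G-\nabla^2f(x_0)\|\le3HR .$$
Put $\bar x=x_0-G^{-1}\nabla f(x_0)$. Since $\nabla f(x^*)=0$, Assumption A gives
$$\|G(x^*-\bar x)\|=\|\nabla f(x_0)+G(x^*-x_0)\|\le4HR^2 .$$
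Hence $\|x^*-\bar x\|_G^2\le16HR^3$.

Set $r=4R/\sqrt n$ and $S=r\sqrt{HR}\,G^{-1/2}$. Then $\|S\|\le r$ and $\tilde f=f(\bar x+S\,\cdot)/(Hr^3)$, so Assumption A holds with constant $1$. The point $\xi^*=S^{-1}(x^*-\bar x)$ has norm at most $\sqrt n$.

Finally, let $x=\bar x+S\xi$ and $d=\|\xi-\xi^*\|$. Expanding both $\nabla f(x)$ and $\nabla f(x^*)$ at $x_0$ gives
$$\|\nabla f(x)-\nabla^2f(x_0)(x-x^*)\|\le H(R+rd)^2+HR^2 .$$
Since $\|S\nabla^2f(x_0)S\|\le r^2HR$, we obtain
$$\|\nabla\tilde f(\xi)\|\le \tfrac Rr d+\big(\tfrac Rr+d\big)^2+\big(\tfrac Rr\big)^2\le(d+\sqrt n)^2. \qquad\square$$

A *model* is a pair $(\Phi,M)$, with $\Phi\in C^1(\mathbb R^n)$ and $M\succeq I$, such that $\Phi-\frac12\|\cdot\|^2$ and $\frac12\|\cdot\|_M^2-\Phi$ are both convex. Let $Z$ have density $\rho\propto e^{-\Phi}$. The *center*, *width* and *value* of the model are
$$v=\mathbb EZ,\qquad \sigma(g)=\big(\operatorname{Var}\langle g,Z\rangle\big)^{1/2},\qquad V=-\log\int e^{-\Phi}-\tfrac12\log\det\frac{M}{2\pi}.$$

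We use two published facts.

- Since $\Phi$ is $1$-strongly convex, $\sigma(g)\le\|g\|$ by the Brascamp–Lieb inequality [23].
- Linear images of log-concave random vectors are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(X\ge0)\ge1/e$ and $\mathbb P(|X|>s)\le e^{1-s}$ for $s\ge0$ [24, Section 5].

**Lemma 2.2.** *Every model has the following properties.*

*(a) For $g\ne0$, the variable $X=\langle g,Z-v\rangle/\sigma(g)$ satisfies $\mathbb Ee^{|X|/2}\le4$ and $\mathbb P(X\ge1/8)\ge1/5$.*

*(b) For every $z$, we have $V\le\Phi(z)$ and $\|v-z\|\le\sqrt n+\sqrt{2(\Phi(z)-V)}$.*

*(c) If another model has density $\rho^+$ and center $v^+$, then $\|v^+-v\|\le3+2\,\mathrm{KL}$, where $\mathrm{KL}=\int\rho^+\log(\rho^+/\rho)$.*

*Proof.* (a) Integrating the tail bound gives $\mathbb Ee^{|X|/2}\le1+e$. Also, $\mathbb P(X\ge1/8)\ge1/e-1/8$.

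(b) Let $\hat z$ minimize $\Phi$. Integrating the bound $\Phi\le\Phi(\hat z)+\frac12\|\cdot-\hat z\|_M^2$ gives $V\le\Phi(\hat z)$. Strong convexity and integration by parts give
$$\|v-\hat z\|^2\le\mathbb E\|Z-\hat z\|^2\le\mathbb E\langle\nabla\Phi(Z),Z-\hat z\rangle=n .$$
Moreover, $\frac12\|z-\hat z\|^2\le\Phi(z)-\Phi(\hat z)\le\Phi(z)-V$.

(c) Assume $g=v^+-v\neq0$ and take $X$ as in (a). Under $\rho^+$, its mean is $\|g\|^2/\sigma(g)\ge\|g\|$. Jensen's inequality gives $\mathbb E_{\rho^+}[X/2]\le\mathrm{KL}+\log\mathbb E_\rho e^{X/2}\le\mathrm{KL}+\log4$. $\square$

## 3 A regularized quasi-Newton step

We first study three ways of updating a model. A superscript $+$ marks quantities after the update.

**Lemma 3.1 (linear update).** *Let $\ell$ be affine with gradient $g$, and let $b>0$ satisfy $b\sigma(g)\le1/4$. For the model $(\Phi+b\ell,M)$,*
$$V^+\ge V+b\ell(v)-1,\qquad\|v^+-v\|\le6 .$$

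*Proof.* The case $g=0$ is immediate. Otherwise let $s=b\sigma(g)$ and take $X$ as in Lemma 2.2(a). Then $\mathbb Ee^{-2sX}\le4$ and $1\le\mathbb Ee^{-sX}\le2$. The first claim follows from $V^+-V=b\ell(v)-\log\mathbb Ee^{-sX}$. The second follows from Lemma 2.2(c), since $\mathrm{KL}\le\log\mathbb E_\rho(\rho^+/\rho)^2\le\log4$. $\square$

To *penalize* an affine function $\ell$ with gradient $g$ *at scale* $\tau>0$ is to replace $(\Phi,M)$ by
$$\Big(\Phi+\frac{[\ell]_+^2}{2\tau^2},\ \ M+\frac{gg^\top}{\tau^2}\Big).$$
The result is again a model. After one or more penalties we have $\Phi^+\ge\Phi$, so $\rho^+/\rho\le\int e^{-\Phi}/\int e^{-\Phi^+}$. Lemma 2.2(c) then gives
$$\|v^+-v\|\le3+2(V^+-V)+\log\frac{\det M^+}{\det M}. \tag{2}$$

**Lemma 3.2 (cut).** *Let $\ell$ be affine with gradient $g\neq0$, and let $\gamma=\|g\|_{M^{-1}}$. If $\ell(v)+\sigma(g)/8\ge6\gamma$, then penalizing $\ell$ at scale $3\gamma$ gives*
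$$\det M^+=\tfrac{10}9\det M,\qquad V^+\ge V+\tfrac1{10}.$$

*Proof.* The determinant identity is the rank-one update formula. By Lemma 2.2(a), $\ell(Z)\ge6\gamma$ with probability at least $1/5$. On that event the penalty is at least $2$. Hence $V^+-V\ge(1-e^{-2})/5-1/18>1/10$. $\square$

The next lemma treats two nearly opposite cuts. They may increase $\det M$ by an arbitrarily large factor, while the loss in $V$ stays bounded.

**Lemma 3.3 (wedge).** *Let $\bar\ell$ and $\hat\ell$ be affine with gradients $\bar g$ and $\hat g$, and let $\gamma>0$. Suppose that*
$$\|\bar g\|_{M^{-1}}\le2\gamma,\qquad\sigma(\bar g)\le97\gamma,\qquad\bar\ell(v)\ge-8\gamma,\qquad Y:=\|\hat g\|_{M^{-1}}/\gamma\ge1 . \tag{3}$$
*Then penalizing both $\bar\ell+\hat\ell$ and $\bar\ell-\hat\ell$ at scale $\gamma$ gives*
$$\det M^+\ge2Y^2\det M,\qquad V^+\ge V-8 .$$

*Proof.* Since $M^+=M+2(\bar g\bar g^\top+\hat g\hat g^\top)/\gamma^2$, we have
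$$2Y^2\le\det M^+/\det M\le9(1+2Y^2)\le27Y^2 . \tag{4}$$

Let $d=M^{-1}\hat g/\|\hat g\|_{M^{-1}}$, so that $\|d\|_M=1$. By the definition of a model, $\Phi(z+sd)+\Phi(z-sd)\le2\Phi(z)+s^2$. Thus, for $|s|\le1$,
$$\rho(z+sd)+\rho(z-sd)\ge2e^{-1/2}\rho(z)\ge\rho(z).$$
Put $\chi=e^{\Phi-\Phi^+}$. Multiplying by $\chi(z)$ and integrating over $z$ and $s\in[0,1]$ yields
$$\mathbb E\chi(Z)\le\mathbb E\int_{-1}^1\chi(Z+sd)\,ds .$$

We have $\chi\le\exp\big(-[\bar\ell+|\hat\ell|]_+^2/(2\gamma^2)\big)$. Let $\kappa=[-\bar\ell(Z)]_+/\gamma$. For $|s|\le1$,
$$\bar\ell(Z+sd)\ge-(\kappa+2)\gamma,\qquad\hat\ell(Z+sd)=\hat\ell(Z)+Y\gamma s .$$
Consequently,
$$\int_{-1}^1\chi(Z+sd)\,ds\le\frac1Y\int_{\mathbb R}e^{-\frac12[|r|-\kappa-2]_+^2}\,dr\le\frac{2\kappa+7}{Y}.$$
By (3), $\mathbb E\kappa\le105$, so $\mathbb E\chi(Z)\le217/Y$. Together with (4), this gives
$$V^+-V=-\log\mathbb E\chi(Z)-\tfrac12\log\frac{\det M^+}{\det M}\ge-\log\big(217\sqrt{27}\big)>-8 .\qquad\square$$

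We now show that a failed quasi-Newton step produces such a wedge. For a function $F$, write $L_y=F(y)+\langle\nabla F(y),\cdot-y\rangle$ for its linearization at $y$.

**Theorem 3.4.** *Let $\lambda,q\ge1$, $m\ge2^{12}$ and $U\in\mathbb R$. Let $F$ satisfy Assumption A with constant $\lambda/q$, and let $(\Phi,M)$ be a model with $M\succeq\lambda I$. Given $y$, put $g=\nabla F(y)$ and $\gamma=\|g\|_{M^{-1}}$, and assume that*
$$\|y-v\|\le q,\qquad\gamma\ge1,\qquad\sigma(g)\le96\gamma,\qquad L_y(v)-U\ge-6\gamma . \tag{5}$$
*Define the quasi-Newton direction and trial point*
$$u=-M^{-1}g/\gamma,\qquad w=y+8u/m . \tag{6}$$
*Suppose that $F(w)>F(y)-7\gamma/m$, and set*
$$\mu=\frac{m^2}{32}\Big(F(w)-F(y)+\frac{8\gamma}m\Big),\qquad t=\sqrt{\gamma/\mu}. \tag{7}$$
*Then penalizing $L_{y+tu}-U$ and $L_{y-tu}-U$ at scale $\gamma$ gives*
$$\det M^+\ge\sqrt m\,\det M,\qquad V^+\ge V-8 .$$

*Proof.* We have $\|u\|_M=1$, $\lambda\|u\|^2\le1$ and $\langle g,u\rangle=-\gamma$. The failure of the step gives $\mu>m\gamma/32$, so $t^2<32/m\le1/128$. Taylor's bound gives
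$$|\mu-\langle\nabla^2F(y)u,u\rangle|\le\frac{16\lambda\|u\|^3}{3mq}\le1 .$$

Write $L_{y\pm tu}-U=\bar\ell\pm\hat\ell$. By Assumption A, the gradients of $\bar\ell$ and $\hat\ell$ satisfy
$$\|\bar g-g\|\le t^2/q,\qquad\|\hat g-t\nabla^2F(y)u\|\le t^2/q .$$
The first estimate and (5) imply the first two conditions in (3). The second estimate and $t^2\mu=\gamma$ imply
$$|t\langle\hat g,u\rangle-\gamma|\le t^2+t^3\le\gamma/2 .$$
Hence $Y\ge\langle\hat g,u\rangle/\gamma\ge1/(2t)$, and so $2Y^2\ge m/64\ge\sqrt m$.

Finally, $F(y+tu)+F(y-tu)\ge2F(y)$ by convexity. Therefore
$$\bar\ell(v)\ge L_y(v)-U+\langle\bar g-g,v-y\rangle-t\langle\hat g,u\rangle\ge-6\gamma-t^2-\tfrac32\gamma\ge-8\gamma .$$
All conditions in (3) hold, and Lemma 3.3 applies. $\square$

The theorem needs a small smoothness constant and a point $y$ near the center. The algorithm obtains the first by contracting $f$, and the second by starting a new cycle when the center drifts away.

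## 4 Analysis of Algorithm 1

In this section $f$ denotes the normalized function of Lemma 2.1. Thus $H=1$, and (1) holds with minimizer $x^*$. Given an integer $k\ge1$, define
$$\lambda=e^{2k},\qquad\nu=n^{1/(21k)},\qquad m=2^{12}\nu,\qquad q=Kk^2\nu^3,\qquad\bar A=\frac{\lambda n^3}{27q^7}. \tag{8}$$
Here $K\ge4$ is an absolute integer constant, fixed in Theorem 4.2. The symbols $v$ and $\sigma(\cdot)$ always refer to the current model.

> **Algorithm 1.**
>
> **Step 0.** Set $x=0$, $A=0$, $\beta=0$, $\Phi=\frac12\|\cdot\|^2$ and $M=\lambda I$.
>
> **Step 1 (open a cycle).** If $A\ge\bar A$, return $x$. Otherwise let $a>0$ solve $a^3=(\lambda/q)(A+a)^2$, and define the functions
> $$p(y)=\frac{Ax+ay}{A+a},\qquad F(y)=(A+a)f(p(y))-Af(x).$$
> Set $z:=v$, $\ \beta:=1/\max\{q,4\sigma(\nabla F(z))\}$ and $\Phi:=\Phi+\beta L_z$.
>
> **Step 2.** If $\beta\ge1/q$ or $\|z-v\|>q$, set $y:=z$ and go to Step 3. Otherwise compute
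> $$y=\frac{mz+v}{m+1},\quad b=\frac\beta m,\quad g=\nabla F(y),\quad\sigma=\sigma(g),\quad\gamma=\|g\|_{M^{-1}},\quad U=af(p(y)).$$
> Execute the first case that applies. Except in case (b), then repeat Step 2.
>
> - **(a)** If $b\sigma\le1/4$, set $\Phi:=\Phi+bL_y$, $\ \beta:=\beta+b$ and $z:=y$.
> - **(b)** If $U-F(y)>\sigma/32$, go to Step 3.
> - **(c)** If $\langle g,y-v\rangle>\sigma/32$, set $z:=y$.
> - **(d)** If $L_y(v)-U+\sigma/8\ge6\gamma$, penalize $L_y-U$ at scale $3\gamma$.
> - **(e)** If $F(w)\le F(y)-7\gamma/m$, with $w$ as in (6), set $z:=w$.
> - **(f)** Otherwise, penalize both functions $L_{y\pm tu}-U$ at scale $\gamma$, with $u$ and $t$ as in (6) and (7).
>
> **Step 3 (close the cycle).** Replace $x$ by whichever of $x$, $p(z)$, $p(y)$ has the least value of $f$. Set $A:=A+\beta a$ and then $\beta:=0$. Go to Step 1.

An *iteration* is either the opening of a cycle or one pass through Step 2, together with Step 3 if it follows. Each iteration uses at most four oracle calls. Centers and widths require none. The matrix $M$ is the regularization $\lambda I$ plus rank-one terms built from gradients.

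The function $F$ satisfies Assumption A with constant $a^3/(A+a)^2=\lambda/q$. Convexity and the definitions give
$$F\le af,\qquad U-F(y)=A\big(f(x)-f(p(y))\big),\qquad F(y)\le F(z)+\frac{\langle g,v-y\rangle}m, \tag{9}$$
where the last inequality uses $m(z-y)=y-v$. Also, $\beta\le2/q\le1/2$ at all times.

We measure progress by the potential $E=V-P$, where
$$P=Af(x)+\beta F(z)=(1-\beta)Af(x)+\beta(A+a)f(p(z)). \tag{10}$$
The two weights on the right sum to $A+\beta a$. Initially $E=-nk$.

**Lemma 4.1.** *After every iteration,*
$$\big[\Phi(x^*)-V\big]+\big[P-(A+\beta a)f^*\big]\le\frac n2-E, \tag{11}$$
*and both brackets are nonnegative. The change in $E$ has the following lower bounds.*

| Iteration | Change in $E$ is at least |
|---|---|
| Step 1, or case (a) | $-1$ |
| Case (c), (d) or (e) | $1/384$ |
| Case (f) | $-8$ |
| Closing a cycle through case (b) | $q$ |
| Closing a cycle otherwise | $0$ |

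*In case (f), moreover, $\gamma\ge1$ and $\det M^+\ge\sqrt m\det M$.*

*Proof.* Every linearization of $F$ is at most $F(x^*)\le af^*\le U$ at $x^*$. Hence all penalties vanish at $x^*$, and induction gives $\Phi(x^*)\le n/2+(A+\beta a)f^*$. This is (11). The brackets are nonnegative by Lemma 2.2(b) and (10).

In Step 1, $P$ increases by $\beta L_z(v)$. In case (a), (9) shows that it increases by
$$(\beta+b)F(y)-\beta F(z)\le bL_y(v).$$
Lemma 3.1 therefore gives the first row.

In cases (b)–(f) we have $b\sigma>1/4$ and $\beta<1/q$, so $\sigma>mq/4$.

Step 3 leaves $V$ unchanged. By (10), it decreases $P$ by at least $(1-\beta)A[f(x)-f(p(y))]_+$. After case (b), this exceeds $\sigma/64\ge q$ by (9). This proves the last two rows.

In case (c), (9) shows that $P$ decreases by at least $b\sigma/32>1/128$. Case (d) is covered by Lemma 3.2.

In cases (e) and (f), the failure of tests (b) and (c) gives
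$$L_y(v)-U=\langle g,v-y\rangle-(U-F(y))\ge-\sigma/16 .$$
The failure of test (d) then gives $\sigma<96\gamma$ and
$$\langle g,v-y\rangle<6\gamma-\sigma/8+\sigma/32<6\gamma .$$
In case (e), it follows from (9) that $F(w)\le F(z)-\gamma/m$. Thus $P$ decreases by at least $b\gamma>1/384$.

In case (f), we have $\gamma>mq/384\ge1$, $\ L_y(v)-U\ge-6\gamma$ and $\|y-v\|\le\|z-v\|\le q$. So (5) holds and Theorem 3.4 applies. $\square$

By (11), $E$ never exceeds $n/2$. To bound the number of iterations, it therefore remains to count those that can decrease $E$.

**Theorem 4.2.** *There is an absolute constant $K$ such that, for all $n,k\ge1$, Algorithm 1 stops after fewer than $Knk$ iterations.*

*Proof.* In this proof the constants $C$ do not depend on $K$. Put $\omega=\log K$ and $\Lambda=k+\log n$. Since $\log n=21k\log\nu$, we have $\Lambda\le22k\nu$. It follows that
$$m\Lambda\le Cnk,\qquad Km\Lambda^2\le Cq,\qquad\Lambda\le21k\log m . \tag{12}$$

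Let $T$ be the smaller of $Knk$ and the total number of iterations, and consider only the first $T$ iterations. Let $N_L$ count the linear updates, namely Step 1 and case (a). Let $N_W$ count case (f). Let $\Gamma$ be the sum of the positive changes in $E$. Lemma 4.1 gives
$$\Gamma\le2nk+N_L+8N_W\le10Knk,\qquad\frac n2-E\le10Knk\ \text{ throughout}. \tag{13}$$

*Size of the gradients.* By (11), (13) and Lemma 2.2(b), every center lies within $C\sqrt{Knk}$ of $x^*$. Every new point at which $F$ is evaluated lies within $q+1$ of the current center. The point $x$ is a convex combination of $0$ and such points. Hence all oracle calls lie within $D=C\sqrt{Knk}+q$ of $x^*$.

The equation defining $a$ gives $a\le\max\{A,4\lambda/q\}\le\lambda n^3$. Since $\nabla F(y)=a\nabla f(p(y))$, (1) bounds every computed gradient of $F$ by
$$G:=\lambda n^3(D+\sqrt n)^2,\qquad\text{where }\ \log G\le C\omega\Lambda . \tag{14}$$

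*Number of wedges.* Let $M'\preceq M$ be $\lambda I$ plus only those terms added in case (f). Since $\gamma\ge1$ in that case, $M'\preceq(\lambda+2TG^2)I$. For $W\succeq0$, the ratio
$$\det(M+W)/\det M=\det(I+W^{1/2}M^{-1}W^{1/2})$$
can only increase when $M$ is replaced by $M'$. Telescoping along $M'$, we see that the increases of $\log\det M$ in case (f) sum to at most
$$n\log(1+2TG^2)\le C\omega n\Lambda . \tag{15}$$
Each increase is at least $\frac12\log m$. By (12),
$$N_W\le C\omega nk . \tag{16}$$

*Number of cycles.* A cycle can close in three ways.

First, it may close with $\beta\ge1/q$. Then $A^{1/3}$ increases by at least
$$\frac{\beta a}{3(A+a)^{2/3}}\ge\frac{(\lambda/q)^{1/3}}{3q}=\frac qn\,\bar A^{1/3}.$$
This happens at most $n/q+1$ times.

Second, it may close through case (b). By Lemma 4.1, this happens at most $\Gamma/q$ times.

Third, it may close with $\|z-v\|>q$. This distance is zero when the cycle opens. Replacing $z$ by $y$ does not increase it, and replacing $z$ by $w$ increases it by at most $1$. The movement of $v$ is bounded by Lemma 3.1 for linear updates and by (2) for penalties. For a penalty, the change in $V$ equals the change in $E$. Using (15) and Lemma 3.2 for the determinants, the increases of $\|z-v\|$ over all cycles sum to at most
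$$7T+2\Gamma+C\omega n\Lambda\le CKn\Lambda .$$
So the third way occurs at most $CKn\Lambda/q$ times.

Including a possibly unfinished cycle, there are at most $2+CKn\Lambda/q$ cycles.

*Number of linear updates.* A cycle in which case (a) occurs starts with $\beta\ge1/(4G)$. Each occurrence multiplies $\beta$ by $1+1/m$, and $\beta\le1$. By (14), a cycle thus contains at most $1+2m\log(4G)\le C\omega m\Lambda$ linear updates. Now (12) gives
$$N_L\le C\omega m\Lambda\Big(2+\frac{CKn\Lambda}q\Big)\le C\omega nk . \tag{17}$$

*Conclusion.* At most $N_L$ iterations close a cycle, and at most $384\,\Gamma$ fall under cases (c)–(e). By (13), (16) and (17),
$$T\le2N_L+N_W+384\,\Gamma\le C(\log K)\,nk .$$
Choose $K$ so that $C\log K<K$. Then $T<Knk$, so $T$ is the total number of iterations. $\square$

## 5 Global Convergence and Optimality

### 5.1 The Global Convergence

We return to the original function and state the main result.

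**Theorem 5.1.** *Suppose that Assumptions A and B hold with known $H$ and $R$. For every integer $k\ge1$, a deterministic method using at most $Cnk$ oracle calls returns a point $\hat x$ with*
$$f(\hat x)-f^*\le HR^3\,n^{-7/2+1/k}\,e^{-k}.$$

*Proof.* Apply Algorithm 1 to the function $\tilde f$ of Lemma 2.1, and map its output $x$ to $\hat x=\bar x+Sx$. By Theorem 4.2, this takes at most $n+2+4Knk$ calls.

At termination, $\beta=0$ and $A\ge\bar A$. Hence (11), (13) and (8) give
$$\tilde f(x)-\min\tilde f\le\frac{10Knk}{\bar A}=270K^8k^{15}e^{-2k}n^{-2+1/k}.$$
Multiplying by $64HR^3n^{-3/2}$, we obtain $f(\hat x)-f^*\le C_1HR^3n^{-7/2+1/k}e^{-k}$ for an absolute constant $C_1\ge1$. Running the method with $k+\lceil\log C_1\rceil$ in place of $k$ removes $C_1$. $\square$

The method of [1] adapts to unknown constants. Because our rate is exponential, growing guesses achieve the same purpose.

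**Corollary 5.2.** *Let $H_0,R_0>0$ be arbitrary guesses. There is a method, not given $H$, $R$ or a budget, with the following property. For every power of two $k\ge8\log\max\{H/H_0,R/R_0\}$, its error after $Cnk$ calls is at most $H_0R_0^3\,n^{-7/2+1/k}e^{-k/2}$.*

*Proof.* For $k=1,2,4,\dots$, run the method of Theorem 5.1 with constants $H_0e^{k/8}$ and $R_0e^{k/8}$. Abandon a run if it exceeds its budget or meets an undefined operation, and keep the best output. For the stated $k$ both guesses are valid, and the budgets form a geometric series. $\square$

### 5.2 The Lower Bound

**Proposition 5.3.** *Fix $H,R>0$ and a deterministic method.*

*(a) If it makes at most $n/2-1$ calls, its worst-case error under Assumptions A and B is infinite.*

*(b) If it makes at most $nk$ calls, its worst-case error is at least $c\,HR^3n^{-7/2}8^{-6k}$. This holds even if every call also returns the Hessian.*

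*Proof.* Take $x_0=0$ and regard the output as one more query.

(a) Let the queries be $x_1,\dots,x_T$, with $T\le n/2$. When $x_j$ is submitted, choose a unit vector $u_j$ orthogonal to $x_1,\dots,x_j,u_1,\dots,u_{j-1}$. Define
$$f(x)=L\sum_{j=1}^T(\xi_j-\xi_{j-1})^2,\qquad\xi_0=R/\sqrt T,\quad\xi_j=\langle u_j,x\rangle .$$
The answer at $x_j$ depends only on $u_1,\dots,u_j$, so the construction is consistent. This quadratic satisfies Assumption A for every $L>0$ and vanishes at a point of norm $R$. Since $\xi_T=0$ at $x_T$, we have $f(x_T)\ge LR^2/T^2$, and $L$ is arbitrary.

(b) By rescaling, it suffices to treat one pair $(H,R)$. Pad the queries to $n(k+1)$ and divide them into phases $p=0,\dots,k$ of $n$ queries each. Put
$$w_p=8^{-p},\qquad c_0=0,\qquad b_0=0,\qquad b_{p+1}=b_p-w_p^2/2,\qquad \eta=\frac{w_k^2}{256n}.$$

*Construction.* At the start of phase $p$, introduce the piece
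$$x\mapsto b_p+w_p(\|x-c_p\|_\infty-2w_p).$$
At the $j$th query $y$ of this phase, choose a coordinate $i$ maximizing $|y_i-c_{p,i}|$ among those not yet used in the phase. Let $s_i\in\{\pm1\}$ satisfy $s_i(y_i-c_{p,i})\ge0$, and introduce the piece
$$x\mapsto b_p+w_ps_i(x_i-c_{p,i})-\frac{jw_p^2}{32n}.$$
At the end of the phase, set $c_{p+1}=c_p-w_ps$. Let $\phi$ be the maximum of all pieces. Each piece is convex and $1$-Lipschitz for $\|\cdot\|_\infty$.

Let $\psi(\xi)=\prod_i\eta^{-1}\cos^2(\pi\xi_i/(2\eta))$, a probability density on $[-\eta,\eta]^n$. Define $f=\phi*\psi*\psi$. Then $f$ is convex and $\phi\le f\le\phi+2\eta$.

*Consistency.* Consider a query $y$ in phase $p$, and put $d=\|y-c_p\|_\infty$. At $y$, the later pieces of the same phase lie at least $w_p^2/(32n)\ge8\eta$ below the piece just introduced. The maximum at $y$ of the pieces introduced so far is at least
$$b_p+w_p\max\{d-2w_p,\,-w_p/32\}\ge b_p+\tfrac18w_pd-\tfrac9{32}w_p^2 .$$
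Since $\|c_{p'}-c_p\|_\infty\le\frac87w_p$ for $p'>p$, each piece from a later phase has value at $y$ at most
$$b_{p+1}+\tfrac18w_p\big(d+\tfrac87w_p\big)=b_p+\tfrac18w_pd-\tfrac5{14}w_p^2 .$$
The difference again exceeds $8\eta$. Thus later pieces do not affect $\phi$ within $\ell_\infty$-distance $4\eta$ of $y$. They therefore do not affect $f$ near $y$, and the oracle can answer without knowing them.

*Error.* Every query $y$ satisfies $\phi(y)\ge b_k-w_k^2/32$. Since $\|c_{k+1}-c_{p+1}\|_\infty\le w_p/7$, every piece of phase $p$ has value at $c_{k+1}$ at most
$$b_p-\tfrac67w_p^2\le b_k+\big(\tfrac{32}{63}-\tfrac67\big)w_p^2\le b_k-\tfrac13w_k^2 .$$
So every query has error at least $w_k^2/4$ for $f$. Also, $f(c_{k+1})<0$ and $f(x)\ge\|x\|_\infty-2$. Hence Assumption B holds with $R=2\sqrt n$.

*Smoothness.* Under $\psi$, the coordinates of $\nabla\log\psi$ are independent, with mean zero and variance $\pi^2/\eta^2$. Hence $\|\partial_h\psi\|_{L^1}\le\pi\|h\|/\eta$. For unit vectors $h_1,h_2,h_3$,
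$$|\partial_{h_1}\partial_{h_2}\partial_{h_3}f|=|\partial_{h_1}\phi*\partial_{h_2}\psi*\partial_{h_3}\psi|\le\pi^2/\eta^2 .$$
So Assumption A holds with $H=\pi^2/\eta^2$. The error divided by $HR^3$ is at least $c\,w_k^6n^{-7/2}$. $\square$

**Corollary 5.4.** *Let $n\ge4$. Let $N(\varepsilon)$ be the least number of calls with which a deterministic method guarantees error at most $\varepsilon$ under Assumptions A and B. With $\Delta=\log\big(HR^3/(n^{7/2}\varepsilon)\big)$,*
$$c\,n\big(1+[\Delta]_+\big)\le N(\varepsilon)\le C\,n\Big(1+\Delta+\sqrt{\Delta^2+4\log n}\Big).$$
*In particular:*

- *$N(\varepsilon)=\Theta_\delta(n)$ if $\varepsilon\ge HR^3n^{-7/2+\delta}$, for any fixed $\delta>0$.*
- *$N(\varepsilon)=\Theta(n\Delta)$ if $\varepsilon\le HR^3n^{-7/2}e^{-\sqrt{\log n}}$.*
- *For every $\varepsilon$, the two bounds differ by a factor $\mathcal O(\sqrt{\log n})$.*

*Proof.* Proposition 5.3 gives $N(\varepsilon)\ge n/4$ and $\Delta\le C(1+N(\varepsilon)/n)$, which imply the lower bound. Theorem 5.1 reaches error $\varepsilon$ when $k-(\log n)/k\ge\Delta$. This holds for $k=\lceil(\Delta+\sqrt{\Delta^2+4\log n})/2\rceil$, giving the upper bound.

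The quantity $\Delta+\sqrt{\Delta^2+4\log n}$ is at most $2/\delta$ when $\Delta\le-\delta\log n$, and at most $4\Delta$ when $\Delta\ge\sqrt{\log n}$. It is always at most $2[\Delta]_++2\sqrt{\log n}$. $\square$

## 6 Conclusion

A budget of the order of $k$ finite-difference Newton iterations suffices for error $HR^3n^{-7/2+1/k}e^{-k}$. Up to the factor $n^{1/k}$ and a constant factor in the budget, no deterministic method does better, even with the exact Hessian at every call.

Two questions remain open here. One is the exact complexity for accuracies $HR^3n^{-7/2\pm o(1)}$. The other is whether the same rate can be reached with $\mathcal O(n^2)$ arithmetic operations per call.
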